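\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}

\title{\textbf{Slow astrocytic diffusion destabilizes every stationary pattern in smooth symmetric neural fields on a torus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent neural field model lets synapses draw on a conserved resource that diffuses through astrocytes. For one explicitly solvable network, it predicts that faster diffusion helps to hold a bump of activity in place. We prove that the need for sufficiently fast diffusion is general. Take any smooth even kernel on a torus of any dimension, any smooth positive sigmoidal firing rate, and any positive depletion rate, replenishment rate and total resource. There is then a $D_0>0$ such that, for diffusion coefficients $0<D<D_0$, all nonconstant stationary states are unstable and a Baire-generic solution settles near none of them. For reflection-symmetric, nondegenerate minimizers of the network energy we obtain an explicit criterion for instability. For single bumps with weak depletion and unit total resource, this criterion gives the exact threshold of nonlinear stability.

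\medskip\noindent\textbf{Relevance to Life Sciences.} Once the resource can spread at all, persistent activity drains it from the active region. If transport is slow, the pattern slides off this depleted region. For symmetric energy minimizers, a given level of gap junction coupling therefore limits the ratio of active volume to perimeter. On a ring, a bump that is linearly stable with uncoupled astrocytes and uniform total resource gives rise to traveling waves with speed of order $\sqrt D$.

\medskip\noindent\textbf{Mathematical Content.} A change of variables makes the linearized resource exchange self-adjoint and reduces stability to an analytic family of compact operators. As $D\to0$ a variational comparison with the translation mode produces an unstable eigenvalue, uniformly over all patterns. Backward uniqueness gives the statement about generic solutions. The explicit criterion follows from a degree argument, its sharpness from a positivity property of the reduced characteristic function, and the traveling waves from a singular perturbation argument.
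\end{abstract}

\section{Introduction}

Continuous attractor models of working memory store a stimulus in the position of a pattern of persistent activity~\cite{Compte,Wimmer}. In a translation-invariant neural field every translate of a stationary pattern is stationary~\cite{Amari}, so the stored value is reliable only if small displacements are not amplified. Synaptic depression works against this requirement, since a displaced bump finds fresher synapses at its leading edge. The resulting drift instability has been studied extensively in models where each synapse recovers on its own~\cite{York,KB,Fung,Seeholzer,CK}.

Palmer, Cihak, Avitabile and Kilpatrick~\cite{PCAK} replaced local recovery by exchange with a conserved astrocytic pool that diffuses with coefficient $D$. They treated a cosine kernel and a Heaviside rate on a ring. Their stability test concerns the real eigenvalues of a piecewise-smooth linearization, and for $D>0$ the stability boundary is located numerically. They found that increasing $D$ enlarges the stable region. They also found that wide bumps pass the test at $D=0$ if the replenishment rate exceeds $1/2$. This leaves open whether persistent activity actually requires astrocytic transport to be fast, or whether some other kernel, firing rate or pattern avoids the requirement.

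We answer this question for smooth even kernels and smooth positive sigmoidal rates on a torus. Theorem~\ref{thm:main} states that in every such field, all stationary patterns are unstable when $D$ is positive and small. It assumes nothing about the shape, symmetry or nondegeneracy of the pattern, and no separation of time scales. Three further results describe how much diffusion is needed and what can happen without it. Theorem~\ref{thm:bound} gives an explicit lower bound on $D$ for reflection-symmetric energy minimizers, and a resulting limit on their size. Theorem~\ref{thm:sharp} is a converse for weak depletion and unit total resource, and is exact for single bumps. Theorem~\ref{thm:wave} connects small positive $D$ with $D=0$ on the ring: a bump that is linearly stable at $D=0$ with uniform total resource continues into waves with speed of order $\sqrt D$. The effect of astrocytic diffusion on traveling solutions was one of the questions raised in~\cite{PCAK}.

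Theorem~\ref{thm:main} has the form of the theorems of Casten and Holland~\cite{CH} and Matano~\cite{Matano} for scalar reaction--diffusion equations, and of their extension to reaction--diffusion--ODE systems~\cite{Cygan}. As there, the derivative of the pattern serves as a test function. In the present setting, however, the underlying network can have many stable patterns, and it is the conservation law that destabilizes them. Instabilities caused by conservation laws are known for small-amplitude periodic patterns~\cite{MC} and for spikes on the line~\cite{PS}. Projection onto the translation mode is the usual way to locate the onset of drift. The local synaptic term in our criterion is of the kind found in~\cite{Fung,Seeholzer}, and onset conditions containing variances of conserved fields appear in active matter models~\cite{FH}. The standard tools that we use are stated in Appendix~\ref{app}.

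\section{The model}

Let $\Omega=\mathbb R^d/(L\mathbb Z)^d$, and write $\overline v$ for the mean of $v$ over $\Omega$. Following~\cite{PCAK}, the activity $u$, the synaptic resource $q$ and the astrocytic resource $a$ satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
u_t&=-u+W\bigl(qf(u)\bigr),\\
q_t&=\gamma a(1-q)-\beta f(u)q,\\
a_t&=\beta f(u)q-\gamma a(1-q)+D\,\cD a,
\end{aligned}
\qquad\qquad \overline{q+a}=R,
\end{equation}
where $Wv=w*v$ and $\cD=\nabla\cdot(\sigma\nabla)$. Throughout the paper we assume that
\begin{itemize}
\item $w\in C^\infty(\Omega)$ is real and $w(-x)=w(x)$;
\item $f\in C^\infty(\mathbb R)$ is bounded, $f>0$ and $f'>0$;
\item $\beta,\gamma,R>0$, and $\sigma\in C^\infty(\Omega)$ is positive.
\end{itemize}
The factor $\sigma$ allows heterogeneous gap junction coupling. From Section~\ref{sec:drift} onward we take $\sigma\equiv1$.

Fix an integer $k>d/2$, and let $X=H^k(\Omega)^3$, where $H^k$ carries the norm $\|(1-\cD)^{k/2}v\|_{L^2}$. The phase space is
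\[
\cX=\{(u,q,a)\in X:\ 0<q<1,\ a>0,\ \overline{q+a}=R\}.
\]
It is an open subset of a translate of $X_0=\{(\psi,\varphi,\eta)\in X:\overline{\varphi+\eta}=0\}$, and hence a Baire space. Equation \eqref{eq:model} is a smooth semilinear perturbation of the self-adjoint operator $\operatorname{diag}(0,0,D\cD)$, so it generates a local semiflow that is smooth in the initial data~\cite{Henry}. The inequalities
\[
q_t\ge-\beta\|f\|_\infty q,\qquad (1-q)_t\ge-\gamma a(1-q),\qquad -\gamma a\le a_t-D\cD a\le\beta\|f\|_\infty
\]
show that $\cX$ is forward invariant and that solutions are bounded pointwise on finite time intervals. The usual product and composition estimates in $H^k$ then give global existence.

\section{Stationary patterns}\label{sec:stat}

Let $D>0$, and let $Z=(U,Q,A)$ be stationary with $0\le Q\le1$ and $A\ge0$. Adding the resource equations gives $\cD A=0$, so $A$ is constant. If $A=0$ then $Q=0$, contradicting $R>0$. With $\alpha=\gamma A$ and $\kappa=\alpha+\beta f(U)$, the stationary problem becomes
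\begin{equation}\label{eq:stat}
Q=\frac{\alpha}{\kappa},\qquad U=WG(U),\qquad G(s)=\frac{\alpha f(s)}{\alpha+\beta f(s)},\qquad \overline Q+A=R .
\end{equation}
We call $Z$ a \emph{pattern} if $U$ is not constant. Neither $D$ nor $\sigma$ appears in \eqref{eq:stat}. In particular, all translates of a pattern remain stationary when the coupling is heterogeneous.

Since $0<G\le\|f\|_\infty$, each derivative of $U$ is bounded independently of the state. Moreover,
\[
f(U)\ge f_0:=f\bigl(-\|w\|_1\|f\|_\infty\bigr)>0,\qquad \frac{R}{1+\gamma/(\beta f_0)}\le A\le R,
\]
where the lower bound on $A$ uses $Q\le\gamma A/(\beta f_0)$. The stationary states therefore form a subset of $\cX$ that is compact in every $C^n$.

When no argument is shown, $f$ and $f'$ are evaluated at $U$. We use the positive functions
\begin{equation}\label{eq:coef}
g=\gamma(1-Q)=\frac{\gamma\beta f}{\kappa},\qquad p=G'(U)=Q^2f',\qquad b=\frac{\beta Qf'}{\kappa}=\frac\beta\alpha\,p .
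\end{equation}
They satisfy $Qf'=p+fb$ and $\nabla Q=-b\nabla U$.

For a positive continuous function $m$, set
\begin{equation}\label{eq:Lambda}
\Lambda(m)=\max\operatorname{spec}\bigl(m^{1/2}Wm^{1/2}\bigr)=\sup_{v\ne0}\frac{\int v\,Wv}{\int v^2/m}.
\end{equation}
This number is nonnegative because $W$ is compact. It is nondecreasing, homogeneous of degree one and continuous in $m$. When positive, it is an eigenvalue of $v\mapsto W(mv)$.

Differentiating \eqref{eq:stat} gives $\partial_jU=W(p\,\partial_jU)$. Every pattern therefore belongs to the compact set
\[
\cP=\{\text{stationary states with }\Lambda(p)\ge1\}.
\]

\section{Stability of stationary patterns}

\subsection{Linearization and the resource response}

Let $\cL$ be the linearization of \eqref{eq:model} at $Z$, acting on perturbations $(\psi,\varphi,\eta)\in X_0$. We call $Z$ \emph{unstable} if $\cL$ has an eigenvalue with positive real part. Lemma~\ref{lem:meagre} shows that this implies nonlinear instability.

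The variable $\chi=\varphi+b\psi$ measures the departure of the synaptic resource from its equilibrium value at the perturbed activity. In terms of $\chi$,
\begin{equation}\label{eq:L}
\cL(\psi,\varphi,\eta)=\bigl(-\psi+W(p\psi+f\chi),\ \cR_D(\chi,\eta)\bigr),
\end{equation}
where
\[
\cR_D(\chi,\eta)=\bigl(-\kappa\chi+g\eta,\ \kappa\chi-g\eta+D\cD\eta\bigr).
\]
The eigenvalue problem is thus
\begin{equation}\label{eq:eig}
(1+\lambda)\psi=W(p\psi+f\chi),\qquad (\lambda-\cR_D)(\chi,\eta)=(\lambda b\psi,0).
\end{equation}
For $D\ge0$, the operator $\cR_D$ is self-adjoint on $L^2\times L^2$ with squared norm $\int(\kappa/g)|\chi|^2+|\eta|^2$. Its quadratic form is
\begin{equation}\label{eq:form}
-\int\frac{|\kappa\chi-g\eta|^2}{g}-D\int\sigma|\nabla\eta|^2\le0 .
\end{equation}
In this norm we consequently have, for every $D\ge0$,
\begin{equation}\label{eq:res}
\|(\lambda-\cR_D)^{-1}\|\le1/|\lambda|\qquad(\re\lambda\ge0,\ \lambda\ne0).
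\end{equation}
Let $\Pi_D(\lambda)y$ be the first component of $(\lambda-\cR_D)^{-1}(y,0)$, and define
\begin{equation}\label{eq:K}
K_D(\lambda)\psi=\frac1{1+\lambda}\,W\bigl[p\psi+\lambda f\,\Pi_D(\lambda)(b\psi)\bigr].
\end{equation}
This is an analytic family of compact operators on $L^2$ and on each $H^n$. Its range consists of smooth functions, so the invertibility of $I-K_D(\lambda)$ does not depend on the choice of space.

\begin{lemma}\label{lem:spec}
Let $D>0$. Then $\cL$ generates an analytic semigroup, and its spectrum in $\re\lambda\ge0$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity. A nonzero $\lambda$ in this half-plane is an eigenvalue if and only if $I-K_D(\lambda)$ is not invertible.
\end{lemma}

\begin{proof}
The operator $\cL$ is a bounded perturbation of $\operatorname{diag}(0,0,D\cD)$. Hence it generates an analytic semigroup, and its spectrum in $\re\lambda\ge0$ is bounded. On $X$ it differs by a relatively compact operator from the triangular operator
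\[
(\psi,\varphi,\eta)\mapsto\bigl(-\psi,\ -\kappa\varphi-\kappa b\psi,\ \kappa\varphi+\kappa b\psi+D\cD\eta-\eta\bigr),
\]
whose spectrum lies in $\re\lambda\le-\min(1,\alpha)$. The analytic Fredholm theorem gives the first claim on $X$, and so on the invariant subspace $X_0$ of codimension one.

Eliminating $(\chi,\eta)$ from \eqref{eq:eig} gives $\psi=K_D(\lambda)\psi$, and $\psi=0$ forces $\chi=\eta=0$. Conversely, a nonzero solution $\psi$ is smooth, and the corresponding $(\chi,\eta)$ is smooth by elliptic regularity. The resulting eigenvector lies in $X_0$ because $\lambda\,\overline{\varphi+\eta}=0$.
\end{proof}

The next lemma combines the classical invariant cone argument with backward uniqueness.

\begin{lemma}\label{lem:meagre}
Let $D>0$. An unstable state $Z$ has a closed neighborhood $\cB\subset\cX$ such that the initial data whose solutions eventually remain in $\cB$ form a meagre subset of $\cX$. In particular, $Z$ is not Lyapunov stable.
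\end{lemma}

\begin{proof}
Let $\Theta$ be the time-one map, so that $\Theta'(Z)=e^{\cL}$. Choose $\omega>0$ such that $\cL$ has some spectrum to the right of the line $\re\lambda=\omega$ and none on it, and put $\varrho=e^\omega$. This gives an invariant splitting $X_0=X^u\oplus X^s$ with $X^u\ne\{0\}$. In suitable equivalent norms, and for some $\tau>0$,
\[
\|e^{\cL}v\|\ge(\varrho+2\tau)\|v\|\ \text{ on }X^u,\qquad \|e^{\cL}v\|\le(\varrho-2\tau)\|v\|\ \text{ on }X^s.
\]
Give $X_0$ the maximum of these two norms. Let $\cB\subset\cX$ be a closed ball about $Z$ on which $\|\Theta'-e^{\cL}\|\le\tau$.

Suppose that $z,z'\in\cB$ and that $v=z-z'$ satisfies $\|v^u\|>\|v^s\|$. Then $v_1=\Theta z-\Theta z'$ satisfies $\|v_1^u\|\ge\varrho\|v^u\|>\|v_1^s\|$. Since $\varrho>1$ and $\cB$ is bounded, two points whose forward orbits stay in $\cB$ must differ by an element of the closed cone $\mathcal C=\{\|v^u\|\le\|v^s\|\}$.

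The set $\cB_n=\{z\in\cX:\Theta^iz\in\cB\text{ for all }i\ge n\}$ is closed in $\cX$. If it had an interior point $z$, taking difference quotients would show that the range of $(\Theta^n)'(z)$ lies in $\mathcal C\ne X_0$. But $(\Theta^n)'(z)$ is the evolution operator of $v'=\operatorname{diag}(0,0,D\cD)v+J(t)v$ on $X_0$, with $J(t)$ bounded and continuous in $t$. Such an operator has dense range (Appendix~\ref{app}). So each $\cB_n$ is nowhere dense.
\end{proof}

\subsection{Instability of all patterns under slow diffusion}

Define
\[
\lambda_*=\frac{\beta^2f_0^2}{R\,\bigl[(\gamma R+\beta f_0)^2+\gamma\beta f_0\bigr]}>0 .
\]

\begin{theorem}\label{thm:main}
There is a $D_0>0$, depending only on $\Omega,w,f,\sigma,\beta,\gamma$ and $R$, such that the following hold for each $D\in(0,D_0)$.
\begin{enumerate}
\item[(a)] At every state in $\cP$, and in particular at every pattern, $\cL$ has an eigenvalue with $\re\lambda>\lambda_*/2$.
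\item[(b)] There are $r>0$ and a residual set of initial data in $\cX$ whose solutions $z(t)$ satisfy
\[
\limsup_{t\to\infty}\|z(t)-Z\|_X\ge r\qquad\text{for every }Z\in\cP .
\]
\end{enumerate}
\end{theorem}

The growth rate in (a) stays bounded away from zero as $D\to0$. If the uniform stationary states also satisfy $\Lambda(p)\ge1$, then (b) says that a generic solution does not converge at all.

\begin{proof}
\emph{Step 1: the operator without transport.} Fix $Z\in\cP$, keep the coefficients \eqref{eq:coef}, and set $D=0$ in \eqref{eq:K}. The resource equations are then algebraic, and $\lambda\Pi_0(\lambda)$ is multiplication by $(\lambda+g)/(\lambda+\kappa+g)$. Hence
\begin{equation}\label{eq:m}
K_0(\lambda)\psi=\frac{W(m_\lambda\psi)}{1+\lambda},\qquad
m_\lambda=p\left(1+\frac{\beta f}{\alpha}\,\frac{\lambda+g}{\lambda+\kappa+g}\right).
\end{equation}
For real $\lambda\ge0$,
\[
\frac{\beta f}{\alpha}\ \ge\ \frac{\beta f}{\alpha}\,\frac{\lambda+g}{\lambda+\kappa+g}\ \ge\ \frac{\beta fg}{\alpha(\kappa+g)}
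=\frac{\gamma\beta^2f^2}{\alpha\,[(\alpha+\beta f)^2+\gamma\beta f]}\ \ge\ \lambda_* .
\]
The last inequality holds because the quotient increases with $f\ge f_0$ and decreases with $\alpha\le\gamma R$. Thus $\Lambda(m_\lambda)$ is bounded, and $\Lambda(m_\lambda)\ge(1+\lambda_*)\Lambda(p)\ge1+\lambda_*$. By continuity, $\Lambda(m_{\lambda_0})=1+\lambda_0$ for some $\lambda_0\ge\lambda_*$. Then $I-K_0(\lambda_0)$ is not invertible.

\emph{Step 2: restoring transport.} On $H^2\times H^2$ we have
\[
(\lambda-\cR_D)^{-1}-(\lambda-\cR_0)^{-1}=(\lambda-\cR_D)^{-1}\operatorname{diag}(0,D\cD)\,(\lambda-\cR_0)^{-1}.
\]
The last factor is multiplication by a smooth matrix. By \eqref{eq:res}, the right side has norm $O(D)$ from $H^2\times H^2$ to $L^2\times L^2$. Convolution with $w$ restores the two lost derivatives, so
\begin{equation}\label{eq:conv}
\|K_D(\lambda)-K_0(\lambda)\|_{H^2\to H^2}\le CD .
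\end{equation}
The constant is uniform for $Z\in\cP$ and for $\lambda$ in compact subsets of $\re\lambda>0$.

\emph{Step 3: uniformity over all patterns.} Suppose that (a) fails for arbitrarily small $D$. Then there are $D_n\to0$ and $Z_n\in\cP$ with no eigenvalue in the half-plane $\mathbb H=\{\re\lambda>\lambda_*/2\}$. After passing to a subsequence, $Z_n\to Z\in\cP$ smoothly. Let $K^{(n)}$ be the family \eqref{eq:K} for $(Z_n,D_n)$, and let $K_0$ and $\lambda_0\in\mathbb H$ be given by Step~1 for $Z$. By \eqref{eq:conv}, $K^{(n)}\to K_0$ in operator norm on $H^2$, locally uniformly in $\mathbb H$.

The operator $I-K_0(\lambda)$ is invertible for large $\lambda$, and therefore outside a discrete subset of $\mathbb H$. Choose a closed disc in $\mathbb H$, centered at $\lambda_0$, whose boundary avoids this subset. For large $n$, the inverses $(I-K^{(n)}(\lambda))^{-1}$ are bounded on the boundary, uniformly in $n$. By Lemma~\ref{lem:spec} they are analytic in the whole disc, so the maximum principle gives the same bound at $\lambda_0$. Letting $n\to\infty$ shows that $I-K_0(\lambda_0)$ is invertible. This contradiction proves (a).

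\emph{Step 4: generic solutions.} Fix $D\in(0,D_0)$. Cover the compact set $\cP$ by the interiors of finitely many neighborhoods from Lemma~\ref{lem:meagre}. There is an $r>0$ such that the ball of radius $r$ in $\cX$ about any $Z\in\cP$ lies in one of them. A solution that violates (b) eventually remains in one of these neighborhoods. The corresponding initial data lie in a finite union of meagre sets.
\end{proof}

\subsection{Translation modes and an explicit bound}\label{sec:drift}

The number $D_0$ was obtained by compactness. For the patterns normally used to model memories there is an explicit criterion, valid for all $D>0$.

From now on $\sigma\equiv1$. In this subsection and the next, $w$ and $U$ are even in each coordinate. All the operators above then preserve the $2^d$ sectors of functions with prescribed parity in each coordinate. Let $\cO_j$ be the sector that is odd in $x_j$ and even in the other coordinates. It contains $e_j=\partial_jU$.

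The operator $Tv=W(pv)$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle_p$ of $L^2(p\,dx)$. Since $Te_j=e_j$,
\begin{equation}\label{eq:adj}
\langle Wv,e_j\rangle_p=\int v\,e_j .
\end{equation}
We consider patterns with the following property.
\begin{itemize}
\item[(M)] For each $j$ with $e_j\ne0$, the largest eigenvalue of $T$ on $\cO_j$ is $1$, and it is simple.
\end{itemize}
The function $G(U)$ is a critical point of the Hopfield energy~\cite{Hopfield} $-\frac12\int vWv+\int\!\int^{v}G^{-1}$, whose Hessian is $1/p-W$. So (M) holds at every local minimizer that is nondegenerate apart from translations.

We call $U$ a \emph{single bump} if it is nonincreasing in each $x_j\in(0,L/2)$. If $w$ is strictly decreasing in each $x_j\in(0,L/2)$, then every single bump satisfies (M). Indeed, on functions odd in $x_j$, the operator $T$ has a positive integral kernel over the half-torus $\{0<x_j<L/2\}$, where $-e_j\ge0$, and the Perron--Frobenius theorem applies. Up to translation, this includes every pattern of the cosine kernel on the ring.

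Let $\Phi$ be a primitive of $s\mapsto\gamma\beta f(s)^2/(\alpha+\beta f(s))^2$, so that $\Phi'(U)=fg/\kappa$. Define
\begin{equation}\label{eq:NSE}
N_j=\int p\,e_j^2,\qquad S_j=\int\frac{1-Q}{\alpha}\,p\,e_j^2,\qquad
E_j=\int\partial_j\bigl[\Phi(U)\bigr]\,(-\nabla^2)^{-1}\partial_j(1-Q),
\end{equation}
and, when $e_j\neq0$,
\[
\Gamma_j=\frac{S_j+E_j/D}{N_j}.
\]
The three integrals in \eqref{eq:NSE} do not depend on $D$.

\begin{theorem}\label{thm:bound}
Let $\sigma\equiv1$ and $D>0$. Suppose that $w$ and the pattern $U$ are even in each coordinate and that {\rm(M)} holds. If $\Gamma_j>1$ for some $j$, then $\cL$ has a positive real eigenvalue. Consequently, a pattern of this kind that is not unstable satisfies
\begin{equation}\label{eq:ineq}
D\int\Bigl(1-\frac{1-Q}{\alpha}\Bigr)p\,|\nabla U|^2\ \ge\ \int\Phi(U)\,\bigl(\overline Q-Q\bigr)\ >\ 0 .
\end{equation}
For any levels $s_1<s_2$ it also satisfies
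\begin{equation}\label{eq:size}
\frac{|\{U\ge s_2\}|\;|\{U\le s_1\}|}{|\Omega|}\ \le\ C_1D\int|\nabla f(U)|,\qquad
C_1=\frac{(\gamma R+\beta\|f\|_\infty)^4\,\|\nabla w\|_1}{\gamma\beta^3\,\bigl(f(s_2)-f(s_1)\bigr)\int_{s_1}^{s_2}f(s)^2\,ds}.
\end{equation}
\end{theorem}

By the coarea formula, $\int|\nabla f(U)|$ is a weighted perimeter of the level sets of $U$. Thus \eqref{eq:size} bounds active volume in terms of perimeter, with a constant that involves the domain only through $\|\nabla w\|_1$. For example, take a single bump on a ring that lies below $s_1$ on at least half of the ring. If it satisfies (M) and its width at level $s_2$ exceeds $4C_1\|f\|_\infty D$, it is unstable.

\begin{proof}
By \eqref{eq:form} and the Poincar\'e inequality, $\cR_D$ is negative definite and invertible on $\cO_j\times\cO_j$. Hence $K_D(\lambda)$ is analytic near $\lambda=0$ on $\cO_j$. Since $be_j=\partial_j(1-Q)$, the solution of $-\cR_D(\chi,\eta)=(be_j,0)$ is
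\[
\eta=\frac1D(-\nabla^2)^{-1}\partial_j(1-Q),\qquad \chi=\frac{be_j+g\eta}{\kappa}.
\]
Using $fb/\kappa=(1-Q)p/\alpha$ and $fg/\kappa=\Phi'(U)$, we obtain
\begin{equation}\label{eq:Gamma}
\int fe_j\,\Pi_D(0)(be_j)=S_j+E_j/D .
\end{equation}
By \eqref{eq:adj} and \eqref{eq:Gamma}, the simple eigenvalue $1$ of $K_D(0)=T$ continues to a real simple eigenvalue $1+(\Gamma_j-1)\lambda+O(\lambda^2)$ of $K_D(\lambda)$ for small real $\lambda$. By (M), the rest of the spectrum on $\cO_j$ has real part less than $1$.

If $\Gamma_j>1$, the Leray--Schauder index of $I-K_D(\lambda)$ on $\cO_j$ is therefore $-1$ for small $\lambda>0$. It is $+1$ for large $\lambda$, because $\|K_D(\lambda)\|\to0$ by \eqref{eq:res}. So $I-K_D(\lambda)$ is not invertible for some $\lambda>0$, and Lemma~\ref{lem:spec} gives the eigenvalue.

If the pattern is not unstable, then $D(N_j-S_j)\ge E_j$ for every $j$; both sides vanish when $e_j=0$. Summing over $j$ and integrating by parts removes the inverse Laplacian:
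\[
\sum_jE_j=\int\Phi(U)(\overline Q-Q)=\frac1{2|\Omega|}\iint\bigl[\Phi(U(x))-\Phi(U(y))\bigr]\bigl[Q(y)-Q(x)\bigr]\,dx\,dy .
\]
The last integrand is positive wherever $U(x)\ne U(y)$, since $\Phi$ is increasing and $Q$ is a decreasing function of $U$. This proves \eqref{eq:ineq}.

Put $\kappa_+=\gamma R+\beta\|f\|_\infty$. When one of $U(x),U(y)$ is at least $s_2$ and the other is at most $s_1$, the integrand is at least
\[
\frac{\gamma\beta}{\kappa_+^2}\int_{s_1}^{s_2}f(s)^2\,ds\cdot\frac{\alpha\beta\,(f(s_2)-f(s_1))}{\kappa_+^2}.
\]
On the other hand, $G\le\alpha/\beta$ gives $|\nabla U|\le(\alpha/\beta)\|\nabla w\|_1$. As $p\le f'$, the left side of \eqref{eq:ineq} is at most $D(\alpha/\beta)\|\nabla w\|_1\int|\nabla f(U)|$. The factor $\alpha$ cancels, and \eqref{eq:size} follows.
\end{proof}

\section{Limiting cases}

\subsection{Weak depletion: the exact threshold}

We now show that sufficiently fast diffusion does stabilize patterns. We use the normalization $R=1$ of~\cite{PCAK}, fix $\gamma$, and take $\beta$ small. A pattern is called \emph{stable} if it is Lyapunov stable in $\cX$ and every solution starting close enough to it converges exponentially to one of its translates.

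Let $V=Wf(V)$ be a stationary state of the field without resources. Assume that $w$ and $V$ are even in each coordinate and that no $\partial_jV$ vanishes identically. Assume also that the largest eigenvalue of $v\mapsto W(f'(V)v)$ is $1$, with eigenspace spanned by $\partial_1V,\dots,\partial_dV$. This last assumption says that $V$ is linearly stable, modulo translations, in that field. For the cosine kernel, an example is $V=\rho\cos x$, where $\rho>0$ is a fixed point of $\rho\mapsto\int\cos y\,f(\rho\cos y)\,dy$ with slope less than one. Put
\[
F=f(V),\qquad \gamma_j=\frac{\int F f'(V)(\partial_jV)^2}{\overline F\int f'(V)(\partial_jV)^2},\qquad \gamma_*=\max_j\gamma_j .
\]

\begin{theorem}\label{thm:sharp}
Let $\sigma\equiv1$ and $R=1$, let $V$ be as above, and fix $\gamma\ne\gamma_*$. There are $\beta_0,C_2>0$ and a branch of patterns $U=V+O(\sqrt\beta)$, defined for $0<\beta<\beta_0$ and independent of $D$, with the following properties.
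\begin{enumerate}
\item[(a)] If $\gamma>\gamma_*$, the pattern is stable for all $D\ge C_2\sqrt\beta$.
\item[(b)] If $\gamma>\gamma_*$ and $V$ is a single bump, the pattern is unstable for $0<D<D_*$ and stable for all $D>D_*$, where
\[
D_*=\max_j\frac{E_j}{N_j-S_j}.
\]
The ratio $D_*/\sqrt\beta$ has a positive limit as $\beta\to0$.
\item[(c)] If $\gamma<\gamma_*$ and $V$ is a single bump, the pattern is unstable for all $D>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\beta=\epsilon^2$, $\alpha=\epsilon\hat\alpha$, $D=\epsilon\delta$ and $\lambda=\epsilon\mu$. Constants below do not depend on $\epsilon$, $\delta$ or $\mu$.

\emph{Step 1: the branch and its instabilities.} Equations \eqref{eq:stat} become
\[
U=W\frac{\hat\alpha f(U)}{\hat\alpha+\epsilon f(U)},\qquad \hat\alpha=\frac{\gamma}{|\Omega|}\int\frac{f(U)}{\hat\alpha+\epsilon f(U)} .
\]
At $\epsilon=0$ they have the solution $U=V$, $\hat\alpha=\alpha_0:=(\gamma\overline F)^{1/2}$. The derivative there is triangular, with diagonal entries $I-Wf'(V)$ and $2$. It is invertible on functions even in every coordinate, so the implicit function theorem gives a branch that is smooth in $\epsilon$.

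Along the branch $p=f'(V)+O(\epsilon)$. By continuity of eigenvalues, there is a $\tau>0$ such that
\begin{equation}\label{eq:gap}
T\le1-\tau\quad\text{on the $\langle\cdot,\cdot\rangle_p$-orthogonal complement of }e_1,\dots,e_d .
\end{equation}
In particular (M) holds. From \eqref{eq:NSE},
\[
\frac{S_j}{N_j}=\frac{\gamma_j}{\gamma}+O(\epsilon),\qquad
E_j=\frac{\epsilon}{\alpha_0\overline F}\int F^2\,\partial_jV\,(-\nabla^2)^{-1}\partial_jF+O(\epsilon^2).
\]
For a single bump, the last integral is positive by the maximum principle on the half-torus $\{0<x_j<L/2\}$. This gives the limit of $D_*/\sqrt\beta$. Theorem~\ref{thm:bound} gives (c) and the instability in (b).

It remains to prove stability. We may assume that $\delta\ge\delta_0$ for a fixed $\delta_0>0$. In (a) we take $\delta_0=1$, and in (b) the bound follows from $D>D_*$.

\emph{Step 2: reduction to scalar equations.} The functions
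\[
\hat\kappa=\kappa/\epsilon=\hat\alpha+\epsilon f,\qquad \hat g=g/\epsilon=\gamma f/\hat\kappa,\qquad \hat b=b/\epsilon=Qf'/\hat\kappa
\]
depend smoothly on $\epsilon$ and are positive at $\epsilon=0$. Let $\hat\cR=\cR_D/\epsilon$, which has coefficients $\hat\kappa,\hat g,\delta$. Define $\hat\Pi(\mu)$ from $\hat\cR$ as before, and set $B(\mu)\psi=W[f\,\hat\Pi(\mu)(\hat b\psi)]$. For $\mu\ne0$ with $\re\mu\ge0$, the eigenvalue problem is
\begin{equation}\label{eq:scaled}
(1+\epsilon\mu-T)\psi=\epsilon\mu B(\mu)\psi .
\end{equation}
By \eqref{eq:res}, $\|\mu B(\mu)\|\le C$. Together with \eqref{eq:gap}, this excludes nonzero solutions in every sector other than $\cO_1,\dots,\cO_d$ when $\epsilon$ is small.

On $\cO_j$, the form \eqref{eq:form} and the bound $\delta\ge\delta_0$ give $\hat\cR\le-2\omega$ for a fixed $\omega>0$. Hence $B$ is analytic on $\re\mu>-\omega$, with $\|B(\mu)\|\le C/(1+|\mu|)$. By \eqref{eq:gap}, the component of \eqref{eq:scaled} orthogonal to $e_j$ can be solved uniquely throughout this half-plane. Its solutions are the multiples of $e_j+\psi^\perp(\mu)$, where $\psi^\perp$ is analytic, orthogonal to $e_j$, of size $O(\epsilon)$, and zero at $\mu=0$. For $\mu\ne0$, the remaining component of \eqref{eq:scaled} is
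\begin{equation}\label{eq:h}
h(\mu):=N_j^{-1}\bigl\langle B(\mu)(e_j+\psi^\perp(\mu)),\,e_j\bigr\rangle_p=1 .
\end{equation}
The function $h$ is analytic and uniformly bounded on $\re\mu>-\omega$, and real for real $\mu$. By \eqref{eq:Gamma}, $h(0)=\Gamma_j$ exactly.

Setting $\epsilon=0$ at fixed $\delta$ changes $\hat\cR$ by a bounded operator of norm $O(\epsilon)$. So $h=h_0+O(\epsilon)$ uniformly on $\re\mu>-\omega$, where
\[
h_0(\mu)=\frac{\int F\,\partial_jV\,\chi}{\int f'(V)(\partial_jV)^2}
\]
and $(\chi,\eta)\in\cO_j\times\cO_j$ solves, with $g_0=\gamma F/\alpha_0$,
\begin{equation}\label{eq:limit}
(\mu+\alpha_0)\chi=\frac{\partial_jF}{\alpha_0}+g_0\eta,\qquad (\mu+g_0-\delta\nabla^2)\eta=\alpha_0\chi .
\end{equation}
The first equation splits $h_0$ into a synaptic and an astrocytic part:
\begin{equation}\label{eq:split}
h_0(\mu)=\frac{\gamma_j}{\gamma}\,\frac{\alpha_0}{\mu+\alpha_0}+h_1(\mu),\qquad
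h_1(\mu)=\frac{\int Fg_0\,\partial_jV\,\eta}{(\mu+\alpha_0)\int f'(V)(\partial_jV)^2}.
\end{equation}

\emph{Step 3: there are no roots with $\re\mu\ge0$.} In case (a), we have $\|\chi\|_{L^2}\le C$. Testing the second equation in \eqref{eq:limit} against $\eta$ and using the Poincar\'e inequality gives $\|\eta\|_{L^2}\le C/\delta$. Hence $|h(\mu)|\le\gamma_*/\gamma+C/\delta+C\epsilon<1$, provided that $C_2$ is large and $\epsilon$ is small. In particular $\Gamma_j<1$.

In case (b), the inequality $D>D_*$ means that $h(0)=\Gamma_j<1$ for every $j$. On the half-torus with Dirichlet conditions, $\hat\cR$ has positive off-diagonal entries, so its semigroup preserves positivity. There $\partial_jF\le0$ and $\partial_jV\le0$. It follows that $h_1$ is the Laplace transform of a nonnegative, exponentially decaying function. Thus $|h_1(\mu)|\le h_1(0)$ for $\re\mu\ge0$, and $h_1'(0)\le0$. By \eqref{eq:split},
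\begin{equation}\label{eq:pos}
|h(\mu)|\le h(0)+C\epsilon-\frac{\gamma_j}{\gamma}\Bigl(1-\frac{\alpha_0}{|\mu+\alpha_0|}\Bigr),\qquad h_0'(0)\le-\frac{\gamma_j}{\gamma\alpha_0}.
\end{equation}

Suppose that $h(\mu)=1$ with $\re\mu\ge0$. Since $|\mu+\alpha_0|^2\ge|\mu|^2+\alpha_0^2$, the first estimate places $\mu$ in a disc of radius $C\sqrt\epsilon$ about $0$. Cauchy's estimates give $h'=h_0'(0)+O(\sqrt\epsilon)$ on this disc. So $\re h'<0$ there, and integrating along segments shows that $h$ is injective on the disc. The complex conjugate of $\mu$ is also a root, so $\mu$ is real. Then $\mu\ge0$ gives $h(\mu)\le h(0)<1$, a contradiction.

\emph{Step 4: the zero eigenvalue.} Let $\cL(\psi,\varphi,\eta)=0$. By \eqref{eq:form}, $\eta$ is constant and $\chi=g\eta/\kappa$. In the sector that is even in every coordinate, the constraint $\overline{\chi-b\psi+\eta}=0$ gives $|\eta|\le C\epsilon\|\psi\|_{L^2}$. The equation $(I-T)\psi=W(f\chi)$ and \eqref{eq:gap} then force the perturbation to vanish. In all other sectors $\eta=\chi=0$ and $T\psi=\psi$. So $\ker\cL$ is spanned by the translation modes $\partial_jZ=(e_j,-be_j,0)$.

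If zero were not semisimple, then $\cL(\psi,\varphi,\eta)=\partial_jZ$ would have a solution in the sector $\cO_j$ for some $j$. By \eqref{eq:L}, this means that $\chi=\Pi_D(0)(be_j)$ and $(T-I)\psi+W(f\chi)=e_j$. Pairing with $e_j$ and using \eqref{eq:Gamma} gives $\Gamma_j=1$, which is false. Thus zero is semisimple, and the rest of the spectrum lies in $\re\lambda<0$. The generalized principle of linearized stability (Appendix~\ref{app}) completes the proof.
\end{proof}

\subsection{Vanishing diffusion: traveling waves}

At $D=0$ the total resource $q+a$ is conserved at each point. If it is uniform, then \eqref{eq:model} reduces to
\begin{equation}\label{eq:zero}
u_t=-u+W\bigl(qf(u)\bigr),\qquad q_t=\gamma(R-q)(1-q)-\beta f(u)q .
\end{equation}
A nonconstant stationary state of \eqref{eq:zero} has a nonconstant astrocytic profile, so it is not stationary for any $D>0$. On the ring we can identify its continuation.

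Let $d=1$, and let $\beta,\gamma,R>0$ be arbitrary. In this subsection $(U,Q)$ is a stationary state of \eqref{eq:zero}, with $U$ nonconstant and $0<Q<\min(1,R)$. Put $A=R-Q$, $\kappa=\gamma A+\beta f$, $g=\gamma(1-Q)$, and
\[
b_0=\frac{\beta Qf'}{\kappa+g},\qquad p_0=Qf'-fb_0=Qf'\,\frac{\gamma A+g}{\kappa+g}>0 .
\]
Here $Q$ is a smooth function of $U$, and differentiating the stationary equations gives $Q'=-b_0U'$ and $U'=W(p_0U')$. Define
\[
N_0=\int\Bigl(p_0-\frac{fb_0}{\kappa+g}\Bigr)U'^2,\qquad E_0=\int\frac{fgb_0}{\kappa+g}\,U'^2>0 .
\]

\begin{theorem}\label{thm:wave}
Let $d=1$ and $\sigma\equiv1$. Suppose that the linearization of \eqref{eq:zero} at $(U,Q)$ has no positive eigenvalue, and that its zero eigenvalue is algebraically simple. Then $N_0>0$. For all small $D>0$, system \eqref{eq:model} has two traveling waves, whose profiles lie within $O(\sqrt D)$ of $(U,Q,A)$ in $H^1$ and whose speeds are
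\[
c=\pm\sqrt{DE_0/N_0}+O(D).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the sign of $N_0$.} For $\lambda\ge0$, the eigenvalue problem for \eqref{eq:zero} reduces to
\begin{equation}\label{eq:zeroeig}
(1+\lambda)\psi=W(\tilde m_\lambda\psi),\qquad \tilde m_\lambda=p_0+\frac{\lambda fb_0}{\lambda+\kappa+g}.
\end{equation}
In particular, $U'$ spans the kernel of $I-Wp_0$. Taking $v=p_0U'$ in \eqref{eq:Lambda} gives
\[
\Lambda(\tilde m_\lambda)\ge1+\lambda-\lambda\,\frac{N_0}{\int p_0U'^2}+O(\lambda^2).
\]
Since $\Lambda(\tilde m_\lambda)$ is bounded, $N_0<0$ would produce a positive eigenvalue. A Jordan chain at zero exists exactly when $(Wp_0-I)\psi=U'-W[fb_0U'/(\kappa+g)]$ is solvable. This happens exactly when the right side is orthogonal to $p_0U'$, that is, when $N_0=0$. Hence $N_0>0$.

\emph{Step 2: the profile equations.} Put $\epsilon=\sqrt D$, $c=\epsilon s$ and $\nu=\epsilon/s$, so that $c\nu=D$. Let $s$ range over a compact neighborhood of $\pm\sqrt{E_0/N_0}$ that excludes zero. With $W_c=(1-c\partial_x)^{-1}W$, consider
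\begin{equation}\label{eq:tw}
\begin{gathered}
u=W_c\bigl(qf(u)\bigr)+\zeta U',\qquad \int(u-U)U'=0,\\
cq'+\gamma a(1-q)-\beta f(u)q=0,\qquad \nu a'+q+a=R,
\end{gathered}
\end{equation}
where $\zeta\in\mathbb R$ is an additional unknown. The last equation implies $-c(q+a)'=Da''$ and $\overline{q+a}=R$. A solution with $\zeta=0$, evaluated at $x-ct$, therefore solves \eqref{eq:model}.

Write $(u,q,a)=(U,Q,A)+(\psi,\varphi,\eta)$. The linear part of the resource equations contains the operator
\[
\cM(\varphi,\eta)=(c\varphi'-\kappa\varphi+g\eta,\ \nu\eta'+\varphi+\eta).
\]
Pairing this with $(-\varphi/g,\eta)$ cancels the cross terms and gives
\[
\int\Bigl(\frac\kappa g+\frac c2\Bigl(\frac1g\Bigr)'\Bigr)\varphi^2+\int\eta^2 ,
\]
which is coercive for small $\epsilon$. By the Fredholm alternative for periodic differential equations, $\cM$ is invertible, and $\cM^{-1}$ is bounded on $L^2$ uniformly in $\epsilon$ and $s$. Differentiating the equations gives a uniform bound on $H^1$ as well.

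Let $\cM_0$ be the invertible multiplication operator obtained by setting $c=\nu=0$. Then $\cM^{-1}-\cM_0^{-1}=\cM^{-1}(\cM_0-\cM)\cM_0^{-1}$ has norm $O(\epsilon)$ from $H^1$ to $L^2$. Also $W$ is bounded from $L^2$ to $H^1$, and $W_c-W$ has norm $O(\epsilon)$ between these spaces. Eliminating $(\varphi,\eta)$ from the linear part of \eqref{eq:tw} therefore leaves an operator within $O(\epsilon)$ of
\[
(\psi,\zeta)\mapsto\psi-W(p_0\psi)-\zeta U' .
\]
This is an isomorphism from $\{\psi\in H^1:\int\psi U'=0\}\times\mathbb R$ onto $H^1$.

So the linear part of \eqref{eq:tw} has an inverse that is uniformly bounded in $H^1$. The residual at $(U,Q,A,0)$ is $O(\epsilon)$, and the remaining terms are smooth and of quadratic order on the algebra $H^1$. The contraction principle gives a solution with $(\psi,\varphi,\eta,\zeta)=O(\epsilon)$ in $(H^1)^3\times\mathbb R$. For fixed $\epsilon$, it depends continuously on $s$.

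\emph{Step 3: the speed.} The terms $c\varphi'$ and $\nu\eta'$ are $O(\epsilon^2)$ in $L^2$. Since $A'=-Q'$, the resource equations give, in $L^2$,
\[
-\kappa\varphi+g\eta=\beta Qf'\psi-cQ'+O(\epsilon^2),\qquad \varphi+\eta=\nu Q'+O(\epsilon^2).
\]
Hence $\varphi=-b_0\psi-(c+g\nu)b_0U'/(\kappa+g)+O(\epsilon^2)$. Substituting into the first equation of \eqref{eq:tw}, and using $W_c(Qf)=U+cU'+O(\epsilon^2)$, we find
\[
\psi-W(p_0\psi)=(c+\zeta)U'-W\Bigl[\frac{(c+g\nu)fb_0}{\kappa+g}\,U'\Bigr]+O(\epsilon^2).
\]
Integration against $p_0U'$ yields
\[
\zeta\int p_0U'^2=\nu E_0-cN_0+O(\epsilon^2)=\epsilon\Bigl(\frac{E_0}s-N_0s\Bigr)+O(\epsilon^2).
\]
By the intermediate value theorem, $\zeta$ vanishes at values $s=\pm\sqrt{E_0/N_0}+O(\epsilon)$.
\end{proof}

The hypothesis is easy to check when $R=1$. Then $\gamma A=g$ and $g^2=\gamma\beta fQ$, which give
\[
\frac{fb_0}{\kappa+g}=\frac{p_0}{2\gamma(1+Q)}.
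\]
If $\gamma\ge1/2$, it follows that $N_0>0$ and that $\tilde m_\lambda<(1+\lambda)p_0$ for $\lambda>0$. Theorem~\ref{thm:wave} then applies, for any $\beta$, whenever $1$ is the largest eigenvalue of $Wp_0$ and is simple. The value $1/2$ is the one found for the Heaviside rate at $D=0$ in~\cite{PCAK}.

\section{Mechanistic interpretation}

Any positive diffusion makes the stationary astrocytic pool flat. The total resource $Q+A$ is then lowest where activity is highest, and the depth of this depression does not depend on $D$. What $D$ controls is how quickly the depression can follow a displaced pattern. If transport is slow, resource released by newly active synapses stays nearby and is returned to them. This raises the effective gain from $p$ to the larger value $m_\lambda$ in \eqref{eq:m}. Translation invariance makes the loop gain at least one already at $p$, so the increase destabilizes every pattern.

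In Theorem~\ref{thm:bound}, $N_j$ is the resistance of the neural pattern to displacement, $S_j$ is the push caused by synaptic lag, and $E_j/D$ is the push caused by astrocytic lag. The first two are concentrated where $U$ varies. The sum of the $E_j$ is a covariance, to which the whole active region contributes. This difference is the source of the size limit \eqref{eq:size}.

As a formal check, one can let $f$ tend to a Heaviside function in \eqref{eq:NSE}, with the cosine kernel and $R=1$. In terms of the half-width $\Delta$ and the depleted level $c_0$ of~\cite{PCAK}, this gives
\[
\Gamma_1\to\frac{\pi}{2\gamma\Delta}+\frac{(1-c_0)(\pi-\Delta)(1-\Delta\cot\Delta)}{D\Delta}.
\]
For $\beta=0.06$, $\gamma=2$ and firing threshold $0.1$, the wide bump has $\Gamma_1=1$ at $D\approx0.45$. The simulations in~\cite{PCAK} at these parameters drift for $D=0.05$ and come to rest for $D=0.7$. This comparison is not a stability proof for the Heaviside model.

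\section{Discussion}

In every smooth symmetric astrocyte--neural field on a torus, there is an interval of positive diffusion coefficients on which no stationary pattern is stable. The length of this interval depends on the network, but no choice of kernel, sigmoid or reaction rates removes it. For single bumps with weak depletion, unit total resource and sufficient replenishment, stability is recovered at the explicit value $D_*$, and no oscillatory instability occurs above it. The stability found at $D=0$ in~\cite{PCAK} is consistent with this picture, because it concerns states with uniform total resource. For smooth rates on the ring, such states continue into traveling waves. These waves cross a fixed distance in a time of order $D^{-1/2}$, which is much shorter than the diffusive time $D^{-1}$.

Several questions remain. Our proofs use the smoothness of $f$, and $D_0$ is not explicit. We do not know whether \eqref{eq:ineq} is necessary for stability without reflection symmetry or condition (M), nor whether the threshold in Theorem~\ref{thm:sharp} stays exact under strong depletion. We have not studied the stability of the traveling waves. Finally, Theorem~\ref{thm:main} leaves open whether a slowly coupled network can hold a memory in a time-dependent state, such as a bump that oscillates about a fixed position.

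\appendix
\section{Mathematical background}\label{app}

\subsection*{Backward uniqueness and dense range}
Let $\mathcal A\ge0$ be self-adjoint on a real Hilbert space, and let $J(t)$ be bounded and continuous on $[0,n]$. The adjoint of the evolution operator of $v'=-\mathcal Av+J(t)v$ is the evolution operator of $y'=-\mathcal Ay+J(n-t)^*y$. The latter is injective by the Dirichlet quotient argument of Bardos and Tartar~\cite{BT}, which we recall. For $t>0$, and as long as $y\ne0$, the quotient $\vartheta=\langle\mathcal Ay,y\rangle/\|y\|^2$ satisfies
\[
\tfrac12\vartheta'\,\|y\|^2=-\|(\mathcal A-\vartheta)y\|^2+\langle(\mathcal A-\vartheta)y,J^*y\rangle\le\tfrac14\|J\|^2\|y\|^2 .
\]
So $\vartheta$ stays bounded after any positive time. Since $(\log\|y\|)'\ge-\vartheta-\|J\|$, a nonzero solution cannot reach zero. The original evolution operator therefore has dense range.

\subsection*{The Leray--Schauder index}
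Let $K$ be a compact linear operator on a real Banach space, with $I-K$ invertible. The index of $I-K$ is $(-1)^n$, where $n$ is the total algebraic multiplicity of the real eigenvalues of $K$ greater than $1$. It is constant along norm-continuous families for which $I-K$ remains invertible~\cite{Deimling}.

\subsection*{The generalized principle of linearized stability}
Consider a parabolic evolution equation with $C^1$ nonlinearity and maximal regularity. Suppose that an equilibrium lies on a $C^1$ manifold of equilibria whose tangent space is the kernel of the linearization. Suppose also that zero is semisimple and that the remaining spectrum lies in $\re\lambda<0$. Then the equilibrium is Lyapunov stable in the trace space, and nearby solutions converge exponentially to points of the manifold~\cite[Theorem~2.1 and Remark~2.2(c)]{PSZ}.

We apply this to the manifold of translates of $Z$. We use maximal $L^2$ regularity in the base space $H^k\times H^k\times H^{k-1}$, with domain $H^k\times H^k\times H^{k+1}$, both restricted by $\overline{\varphi+\eta}=0$. The trace space is then $X_0$. The proof of Lemma~\ref{lem:spec} applies in this base space, and eigenvectors and generalized eigenvectors with $\re\lambda\ge0$ are smooth. The spectral conclusions obtained above therefore hold there too.

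\end{document}
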